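# Pattern Length and the Stability of Mixed Equilibrium under Conditional Fictitious Play

Claude

*Autonomous unpublished manuscript*

In conditional fictitious play, each player best responds to what the opponent did after earlier occurrences of the current pattern of play. For zero-sum games with a unique Nash equilibrium, Aoyagi (1996) proved that beliefs converge if both players settle on the same finite pattern length, and he conjectured instability when they settle on different lengths. We prove that equality of the two lengths is also necessary in these games when the equilibrium mixes two actions, as in matching pennies. When it mixes $\sigma\geq3$ actions and the shorter length is $n$, a longer length of at least $n+(n+1)\sigma^n$ rules out convergence, while one below $(\sigma-1)^n$ permits it for a suitable game, initial weights and tie-breaking. We also extend the convergence theorem to a common finite list of patterns of varying length. *Journal of Economic Literature* Classification Numbers: C72, D83.

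## 1. INTRODUCTION

A player who searches the past for patterns must decide how far back to look, and two players need not decide alike. This paper asks how much they must agree if their beliefs are to reach a mixed Nash equilibrium.

The model is the *conditional fictitious play* of Aoyagi [3]. A player takes a string of the most recent action profiles, collects the opponent's actions after the earlier occurrences of that string, and best responds to their frequency. We say that a player has *depth* $n$ if the string eventually always has length $n$. Aoyagi's Proposition 5 states that beliefs converge in a zero-sum game with a unique equilibrium when the depths are equal.

For unequal depths, he conjectures that a mixed equilibrium is unstable in a wide class of games that includes matching pennies. He conjectures further that the deeper player's beliefs diverge while the other player's converge. His evidence is a proof of divergence in matching pennies for depths $(1,0)$ and a simulation for depths $(2,1)$.

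To see what is missing, take matching pennies, in which player 1 wins on $(H,H)$ and $(T,T)$, and let player 2 have depth $n$. After $n+1$ consecutive plays of $(H,T)$, she is certain to choose $T$: she consults the same string as one period earlier, and the only new observation favors the choice she made then. Aoyagi makes this observation for $n=0$ and $n=1$. A deeper opponent will detect the regularity, provided that this particular string keeps occurring. The difficulty is that the players' own adjustments might eliminate it.

We resolve the difficulty by looking at payoffs. Suppose beliefs converge. Then, in the periods that follow any recurring string of length $n$, neither player can earn more than the equilibrium payoff on average. In matching pennies this forces all four profiles to follow that string equally often. Hence every string of length $n+1$ keeps occurring, and beliefs cannot converge after all.

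For zero-sum games with a unique equilibrium, whose supports have size $\sigma$, and for depths $n_1\geq n_2$, we obtain the following results.

1. If $\sigma=2$, beliefs converge *if and only if* $n_1=n_2$. When $n_1>n_2$, player 1's beliefs diverge along every path (Proposition 4). This proves the instability conjecture for these games.

2. For every $\sigma\geq2$, player 1's beliefs diverge along every path if $n_1\geq n_2+(n_2+1)\sigma^{n_2}$ (Proposition 4).

3. For every $\sigma\geq3$ there is a game in which, with suitable initial weights and tie-breaking, beliefs converge whenever $n_1<(\sigma-1)^{n_2}$ (Proposition 5). For $\sigma=3$ the game is Rock–Paper–Scissors.

4. The conjectured convergence of player 2's beliefs can fail. It fails in matching pennies with depths $(2,1)$, in Aoyagi's original model, under history-dependent tie-breaking (Proposition 6).

5. A fixed length is not needed for convergence. It is enough that both players eventually use the longest matching pattern from a common finite list (Proposition 2). In $2\times2$ games with $\sigma=2$, however, finiteness cannot be replaced by requiring many observations before a long pattern is used (Proposition 7). This answers another question in [3].

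The instability in the first result is not confined to zero-sum games. It holds for every equilibrium with two-action supports in almost every two-person game (Corollary 3.1).

Convergence of ordinary fictitious play in zero-sum games is due to Robinson [12]. Fudenberg and Levine [5] study randomized versions of conditional fictitious play and obtain guarantees on time-average payoffs. Fujimoto, Ariu, and Abe [6] find that unequal memories can produce local convergence under gradient learning. Lehrer [9] and Peretz [11] study the value of longer recall when strategies are chosen optimally; exponential comparisons and de Bruijn sequences already appear in that literature. These papers concern other behavior than that in Aoyagi's conjecture, and we know of no earlier proof of it beyond his example. The tools that we borrow are credited where they are used.

Section 2 sets up the model, and Section 3 identifies the possible limits of beliefs. Section 4 treats players who use the same patterns, and Section 5 treats unequal depths. Section 6 discusses unbounded lengths and the remaining questions. Proofs are in the Appendix.

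## 2. THE MODEL OF REPEATED PLAY

Let $G$ be a two-person game with finite action sets $A_i$, profiles $A=A_1\times A_2$, and payoffs $\pi_i$. Let $M_i$ be the set of mixed actions of player $i$, and let $j$ denote the opponent. We identify pure actions with unit vectors. For $C\in\mathbf R^{A_j}$, we write $\pi_i(a_i;C)$ for the payoff of $a_i$ against $C$, extended linearly.

A path is a sequence $(a^1,a^2,\ldots)$ of profiles, and $h^t=(a^1,\ldots,a^t)$. A *pattern* is a finite string of profiles, possibly empty. A pattern $w$ *ends at* $t$ if it is a tail of $h^t$, and $a^{t+1}$ is then the *successor* of that occurrence. It is *recurrent* if it ends at infinitely many times. We write $|w|$ for its length, $R^t(w)$ for its number of occurrences in $h^t$ (overlaps included), and $a^{[s]}$ for $s$ repetitions of the profile $a$.

Player $i$'s data on $w$ are the counts
$$C_i^t(w)(a_j)=\sum_{a_i\in A_i}R^t(wa),\qquad a=(a_1,a_2).$$
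He also has a fixed *initial weight* $\gamma_i(w)\in\mathbf R_+^{A_j}$. He *uses* $w$ at $t$ if $w$ ends at $t$ and his belief $\lambda_i^t\in M_j$ is the nonzero vector
$$\gamma_i(w)+C_i^t(w)\tag{1}$$
normalized to sum to one.

DEFINITION. A path, together with its beliefs, is a *conditional fictitious play* if each player uses some pattern at each $t\geq1$, and $a_i^{t+1}$ is a best response to $\lambda_i^t$ for each $t\geq0$. The beliefs $\lambda_i^0$ are arbitrary. Player $i$ has *depth* $n_i\in\{0,1,\ldots\}$ along the path if he uses the tail of length $n_i$ at all large $t$.

All paths below are conditional fictitious plays. Unless we say otherwise, initial weights and tie-breaking are arbitrary.

Aoyagi's rules, which we call *threshold rules*, are the following special case. Initial weights are zero, and player $i$ has thresholds $k_i(s)\in\{2,3,\ldots,\infty\}$ for $s\geq1$. He *recognizes* a tail $w$ of $h^t$ if $R^t(w)\geq k_i(|w|)$. He uses a recognized tail of his choice, or the empty pattern if there is none.

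## 3. POINTS OF CONVERGENCE AND STABILITY

We say that *beliefs converge to* $m=(m_1,m_2)$ if $(\lambda_2^t,\lambda_1^t)\to m$. A player's beliefs *diverge* if they have no limit. As in [3], given rules for selecting patterns and breaking ties, $m$ is *stable* if beliefs converge to it with probability one. Our convergence and instability results hold path by path, so they cover any randomization.

The first result shows that convergence of the deeper player's beliefs already restricts those of the other player.

PROPOSITION 1. *In any game, suppose the depths satisfy $n_1\geq n_2$ and $\lambda_1^t\to m_2$. Then $(m_1,m_2)$ is a Nash equilibrium for every accumulation point $m_1$ of $\lambda_2^t$.*

Thus, when the equilibrium is unique, either beliefs converge to it or player 1's beliefs diverge.

We use one classical fact, from Bohnenblust, Karlin, and Shapley [4].

> (#) If a zero-sum game has a unique equilibrium $m$, then the supports $S_1$ and $S_2$ of $m_1$ and $m_2$ have the same size, and every pure best response to $m_j$ belongs to $S_i$.

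We call this common size $\sigma$ the *support size*.

## 4. STABILITY WITH COMMON PATTERNS

Aoyagi's theorem assumes both that each player settles on one length and that the two lengths agree. He points out that his argument does not cover a player who uses the pattern $ac$ after $ac$, but only $c$ after $bc$. Such variation is harmless when the players share it.

PROPOSITION 2. *Let $G$ be zero-sum with a unique (pure or mixed) equilibrium $m$. Suppose there is a finite set $W$ of patterns such that, at all large $t$, both players use the longest element of $W$ that ends at $t$. Then beliefs converge to $m$, and so do the players' overall marginal frequencies of actions.*

Aoyagi's Proposition 5 and Corollary 5.1 are the case $W=A^n$. The set $W$ may depend on the path.

The reason for the result is that the data on a short pattern have two sources. Some come from periods in which the pattern is used, and these are fictitious play moves. The rest come from periods in which a longer pattern is used, and by induction these average to $m$. Adding data of the second kind does not raise the sum of the players' best-response payoffs, to first order.

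## 5. STABILITY WITH UNEQUAL DEPTHS

### 5.1. *Instability*

Given $m_2$, call a profile $a$ *revealing* if
$$\pi_2(a_1,a_2')<\pi_2(a)\quad\text{for some }a_2'\text{ with }m_2(a_2')>0.\tag{2}$$
If $a$ follows a pattern used by player 2, she will not choose $a_2'$ at the next occurrence of that pattern, provided she uses it again.

For an equilibrium $m$, let $D(m)$ be the set of distributions $\mu$ on $A$ that have marginals $m_1$ and $m_2$ and satisfy $\pi_i(\mu)\leq\pi_i(m)$ for $i=1,2$.

PROPOSITION 3. *Let $m$ be an equilibrium of any game. Suppose some revealing profile $a$ has $\mu(a)>0$ for every $\mu\in D(m)$. Then beliefs do not converge to $m$ along any path with depths $n_1>n_2$.*

The hypothesis holds, whatever the size of the supports, if a revealing profile has $m_1(a_1)+m_2(a_2)>1$. When each support has two elements, label them $H$ and $T$, and put
$$\Delta_i=\pi_i(H,H)+\pi_i(T,T)-\pi_i(H,T)-\pi_i(T,H).$$
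If $\Delta_2\neq0$, the labels can be chosen so that $\Delta_2>0$.

COROLLARY 3.1. *Let $m$ be an equilibrium with two-action supports and $\Delta_2>0$. If $\Delta_1<0$ or $m_1(H)+m_2(H)\neq1$, then beliefs do not converge to $m$ along any path with depths $n_1>n_2$.*

When $\Delta_1\Delta_2\neq0$, the indifference conditions make $m_1(H)$ a nonconstant rational function of $\pi_2$, and $m_2(H)$ one of $\pi_1$. Outside a null set of payoffs, therefore, the corollary applies to every equilibrium with two-action supports.

We now state the main result.

PROPOSITION 4. *Let $G$ be zero-sum with a unique equilibrium $m$ of support size $\sigma\geq2$. Consider any path with depths $n_1\geq n_2$.*

(i) *If $\sigma=2$, beliefs converge to $m$ if and only if $n_1=n_2$. If $n_1>n_2$, player 1's beliefs diverge.*

(ii) *For any $\sigma\geq 2$, player 1's beliefs diverge if*
$$n_1\geq n_2+(n_2+1)\sigma^{n_2}.\tag{3}$$

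COROLLARY 4.1. *Let $G$ be zero-sum with a unique equilibrium $m$ of support size two. Suppose that, with probability one, both players have a depth. Then $m$ is stable if and only if the depths are equal with probability one.*

Behind (ii) is a counting argument. If player 1's beliefs converge, a recurrent pattern within his depth can be extended by any action in player 2's support, and also by some revealing profile. Alternating these extensions produces a string in which one of player 2's patterns is followed by a revealing profile and then returns. Under (3), player 1 sees the whole string and can exclude one of her actions.

### 5.2. *Convergence in Spite of Unequal Depths*

One might expect (3) to be an artifact of the proof, and one extra period of depth to suffice in all these games. This is not so. Let $G_\sigma$ be the zero-sum game with $A_1=A_2=\mathbf Z/\sigma\mathbf Z$ and
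$$\pi_1(a)=\begin{cases}1&\text{if }a_1=a_2,\\-1&\text{if }a_1=a_2+1,\\0&\text{otherwise.}\end{cases}$$
Then $G_2$ is matching pennies, and $G_3$ is Rock–Paper–Scissors up to relabeling.

PROPOSITION 5. *Let $\sigma\geq3$ and $1\leq n_2\leq n_1<(\sigma-1)^{n_2}$. The unique equilibrium of $G_\sigma$ is uniform. For suitable positive initial weights and tie-breaking, there is a periodic path with depths $(n_1,n_2)$ along which beliefs converge to it.*

In Rock–Paper–Scissors, for example, beliefs can converge when player 2 looks back 10 periods and player 1 looks back 1023.

The game $G_\sigma$ has $\sigma-1$ disjoint cycles of profiles that fictitious play can traverse at any speed. We interleave copies of these cycles like the digits of a counter. The successors of any pattern that either player uses then run through one of the cycles. The two players may see it run at different speeds, but both best respond, and both observe uniform frequencies.

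### 5.3. *The Beliefs of the Shallower Player*

The remaining part of Aoyagi's conjecture says that player 2's beliefs converge to the equilibrium value. His model allows any myopic behavior, and in that generality the statement is false.

PROPOSITION 6. *In matching pennies, consider threshold rules with $k_1(1)=k_1(2)=k_2(1)=2$ and all other thresholds infinite. For suitable history-dependent tie-breaking and a suitable choice among recognized patterns in the first 30 periods, there is a path with depths $(2,1)$ along which both players' beliefs diverge. The overall frequency of player 1's actions diverges as well.*

The path alternates between two phases. In the first, player 1 predicts correctly and accumulates evidence for his predictions. In the second, that evidence keeps him from adjusting, while his own actions drift away from equal frequencies and back. The second phase can last a fixed fraction of the time elapsed.

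## 6. DISCUSSIONS

Proposition 2 keeps a bound on the length of patterns. Aoyagi [3, Section 6] asks whether the bound can be dropped if the thresholds tend to infinity. His Proposition 6 shows that, with rapidly growing thresholds, beliefs come near the equilibrium infinitely often. The next result shows that no rate of growth guarantees convergence.

PROPOSITION 7. *Let $G$ be a $2\times2$ zero-sum game whose unique equilibrium is completely mixed. There is a function $Q$ with the following property. Suppose both players use the longest recognized pattern, under common finite thresholds satisfying $k(s+1)\geq Q(s,k(s))$ for all $s\geq1$. Then, along every path, the beliefs of one of the players have a pure action as an accumulation point.*

While patterns of length $s$ are in use, the players create a regularity after some pattern of length $s+1$. A high threshold only delays the moment at which they notice it.

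Three questions remain open. First, for $\sigma\geq3$, Propositions 4 and 5 show that the largest depth compatible with convergence, over all games of support size $\sigma$ in our class and all initial weights, is exponential in $n_2$. They place the base between $\sigma-1$ and $\sigma$ but do not determine it.

Second, Proposition 5 uses ties and initial weights. We do not know whether such paths exist under threshold rules or for generic payoffs.

Third, Proposition 6 does not contradict Aoyagi's simulation, which breaks ties in a fixed way. Whether player 2's beliefs converge in matching pennies under that rule is not settled here.

## APPENDIX

We begin with three auxiliary results. The first extends the convergence of fictitious play to allow outside data. Its proof adapts the standard Lyapunov argument for continuous-time fictitious play; see Harris [7] and Hofbauer and Sorin [8]. A profile is regarded as a pair of unit vectors, and
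$$\Psi_i(C)=\max_{a_i}\pi_i(a_i;C).$$

PROPOSITION A1. *Let $G$ be zero-sum with a unique equilibrium $m$. Along a sequence $K\to\infty$, let profiles $b^1,\ldots,b^K$, a vector $Z^0\in\mathbf R_+^{A_1}\times\mathbf R_+^{A_2}$, and a set $E\subset\{1,\ldots,K\}$ be given, all possibly depending on $K$. Put $Z^l=Z^0+b^1+\cdots+b^l$. Suppose that*

(a) $\|Z^0\|=o(K)$;

(b) $\max_{l\leq K}\big\|\sum_{r\in E,\,r\leq l}(b^r-m)\big\|=o(K)$;

(c) *$b_i^l$ maximizes $\pi_i(\cdot\,;Z_j^{l-1})$ for $l\notin E$ and $i=1,2$.*

*Then $Z^K/K\to m$.*

*Proof of Proposition A1.* At $\tau=l/K$, consider
$$K^{-1}\sum_{r\leq l,\ r\notin E}b^r\qquad\text{and}\qquad K^{-1}\,|E\cap\{1,\ldots,l\}|,$$
and interpolate linearly. These functions are uniformly Lipschitz on $[0,1]$. Every subsequence therefore has a further subsequence along which they converge uniformly, say to $\xi=(\xi_1,\xi_2)$ and $\eta$. By (a) and (b), the interpolation of $Z^l/K$ converges uniformly to $z=\xi+\eta m$. It suffices to show that $z(1)=m$.

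The function $\eta$ and the coordinates of $\xi_i$ are nondecreasing, and those coordinates sum to $\tau-\eta(\tau)$. If $a_i$ does not maximize $\pi_i(\cdot\,;z_j(\tau))$, then (c) and uniform convergence imply that its coordinate in $\xi_i$ is constant near $\tau$. Hence, for almost every $\tau$, we can write $\dot\xi_i=(1-\dot\eta)\beta_i$, where $\beta_i\in M_i$ is a mixture of maximizers.

Let $\Phi_i(\tau)=\Psi_i(z_j(\tau))$, which is Lipschitz. If $a_i$ is a maximizer at $\tau$, the function $\Phi_i-\pi_i(a_i;z_j)$ has a minimum there. Thus, almost everywhere, $\dot\Phi_i=\pi_i(a_i;\dot z_j)$ for every maximizer $a_i$. Averaging with $\beta_i$ gives
$$\dot\Phi_1+\dot\Phi_2=(1-\dot\eta)\,[\pi_1(\beta)+\pi_2(\beta)]+\dot\eta\,[\pi_1(\beta_1,m_2)+\pi_2(m_1,\beta_2)]\leq0.$$
So $\Phi_1(1)+\Phi_2(1)\leq0$. Now $z(1)\in M_1\times M_2$, we have $\Phi_i(1)\geq\pi_i(z(1))$, and the two payoffs sum to zero. Both inequalities are therefore equalities, and $z(1)$ is an equilibrium. ∎

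The second result rests on the known fact that a fictitious player earns on average no more than he expects to; see Monderer, Samet, and Sela [10]. We need it in the following one-step form. If $a_i$ maximizes $\pi_i(\cdot\,;C)$, then
$$\Psi_i(C+a_j)\geq\pi_i(a_i;C+a_j)=\Psi_i(C)+\pi_i(a).\tag{a1}$$

For a recurrent pattern $w$, a *successor law* is an accumulation point, as $K\to\infty$, of the empirical distribution of its first $K$ successors. One always exists. If a successor law gives positive weight to $a$, then $wa$ is recurrent.

PROPOSITION A2. *In any game, suppose player $i$ has depth $n_i$ and $\lambda_i^t\to m_j$. Let $w$ be recurrent with $|w|\leq n_i$. Then every successor law $\mu$ of $w$ has marginal $m_j$ on $A_j$ and satisfies $\pi_i(\mu)\leq\Psi_i(m_j)$.*

*Proof of Proposition A2.* Suppose first that $|w|=n_i$. Player $i$ uses $w$ at all its late occurrences, so the frequency of the opponent's actions among its successors tends to $m_j$. Summing (a1) over these occurrences bounds his total payoff from the first $K$ successors by
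$$\Psi_i(Km_j+o(K))+O(1)=K\Psi_i(m_j)+o(K).$$
If $|w|<n_i$, sort the occurrences of $w$ after time $n_i$ by the tail of length $n_i$. Nonrecurrent tails contribute finitely many occurrences. Adding the estimates for the finitely many recurrent tails gives both claims. ∎

The third result generalizes the observation of Aoyagi recalled in the Introduction.

PROPOSITION A3. *In any game, suppose the depths satisfy $n_1>n_2$ and $\lambda_1^t\to m_2$. Let $|d|=n_2$, and let $a$ be revealing. Then no recurrent pattern of length at most $n_1$ both begins with $da$ and ends with $d$.*

*Proof of Proposition A3.* Suppose $w$ is such a pattern. Replace it by its shortest initial segment that is longer than $d$ and ends with $d$. It is still recurrent, and $d$ now occurs in it only at the beginning and at the end.

Let $w$ end at a large time $t$. The previous occurrence of $d$ ended at $t'=t-|w|+n_2$ and had successor $a$. Thus $a_2$ maximizes $\pi_2(\cdot\,;C)$ for $C=\gamma_2(d)+C_2^{t'}(d)$, and at time $t$ player 2 responds to $C+a_1$. For $a_2'$ as in (2),
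$$\pi_2(a_2';C+a_1)<\pi_2(a_2;C+a_1).$$
So $a_2'$ follows $w$ only finitely often. By Proposition A2, its frequency after $w$ tends to $m_2(a_2')>0$, a contradiction. ∎

*Proof of Proposition 1.* There are finitely many patterns of length $n_2$. We can therefore choose a recurrent one, $d$, such that $\lambda_2^t\to m_1$ along a sequence of its occurrences. Each action in the support of $m_1$ is played infinitely often, so it is a best response to $m_2$ by continuity.

Let $m_2(a_2)>0$. By Proposition A2, $a_2$ has a positive limiting frequency among the successors of $d$. Hence, if $K'\geq K$ is the first index at which the successor contains $a_2$, then $K'/K\to1$. By (1), player 2's beliefs at the $K$th and $K'$th occurrences of $d$ differ by $o(1)$. Since $a_2$ is a best response to the latter, it is a best response to $m_1$. ∎

*Proof of Proposition 2.* Let the hypothesis hold from time $T$ on. We show, by downward induction on length, that the successors of every recurrent $w\in W\cup\{\varnothing\}$ have average tending to $m$.

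Among the elements of $W$ that have $w$ as a proper tail, let $W'$ consist of those having no other such element as a tail. At most one element of $W'$ ends at any time. Let $b^1,b^2,\ldots$ be the successors of $w$. Put $l\in E$ if the $l$th occurrence of $w$ ends before $T$, or if an element of $W'$ ends at the same time.

At all other occurrences both players use $w$. (If $w=\varnothing\notin W$, there are no other occurrences.) So (a) and (c) of Proposition A1 hold with $Z_j^0=\gamma_i(w)$.

Up to finitely many terms, the $b^r$ with $r\in E$ and $r\leq l$ consist of an initial segment of the successors of each recurrent element of $W'$. Each segment has length at most $l$. By the induction hypothesis, which is vacuous when $W'$ is empty,
$$\sum_{r\in E,\ r\leq l}(b^r-m)=o(l).$$
This gives (b), and Proposition A1 completes the induction.

Eventually only the finitely many recurrent elements of $W$ are used, so beliefs converge to $m$. The case $w=\varnothing$ gives the overall frequencies. ∎

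*Proof of Proposition 3.* Suppose beliefs converge to $m$, and let $d$ be any recurrent pattern of length $n_2$. Proposition A2 applies to $d$ for both players, so its successor laws lie in $D(m)$. Hence $da$ is recurrent, and so is its tail of length $n_2$.

Repeating this step shows that $a^{[n_2]}$, and then $a^{[n_2+1]}$, is recurrent. This contradicts Proposition A3 with $d=a^{[n_2]}$. ∎

*Proof of Corollary 3.1.* Player 2's indifference reads
$$m_1(H)\,[\pi_2(H,H)-\pi_2(H,T)]=m_1(T)\,[\pi_2(T,T)-\pi_2(T,H)].\tag{a2}$$
The two brackets have the same sign and sum to $\Delta_2>0$. Hence $(H,H)$ and $(T,T)$ are both revealing.

If $m_1(H)+m_2(H)\neq1$, one of these profiles has $m_1(a_1)+m_2(a_2)>1$. Every distribution with marginals $m_1$ and $m_2$ gives it positive weight.

Suppose instead that $\Delta_1<0$. Any distribution $\mu$ with these marginals is obtained from the product $m_1\otimes m_2$ by adding some $\theta$ at $(H,H)$ and $(T,T)$ and subtracting $\theta$ at the other two profiles. Then $\pi_i(\mu)-\pi_i(m)=\theta\Delta_i$, and both differences are nonpositive only if $\theta=0$. Thus
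$$D(m)=\{m_1\otimes m_2\}.\tag{a3}$$
In either case Proposition 3 applies. ∎

*Proof of Proposition 4.* Let $v=\pi_1(m)$. We first note that
$$\pi_1(a_1,\cdot)\text{ is not constant on }S_2\text{ for any }a_1\in S_1.\tag{a4}$$
Otherwise the constant would be $v$. By (#), $m_1$ earns strictly more than $v$ against every action outside $S_2$. So $(1-\varepsilon)m_1+\varepsilon a_1$ would be optimal for small $\varepsilon>0$. It differs from $m_1$ because $\sigma\geq2$, and this contradicts uniqueness.

(i) If $n_1=n_2$, apply Proposition 2 with $W=A^{n_1}$. Suppose $n_1>n_2$. By (a2) and (a4), $\Delta_2\neq0$, so we may label the actions so that $\Delta_2>0>\Delta_1=-\Delta_2$. By Corollary 3.1, beliefs do not converge to $m$. By Proposition 1, player 1's beliefs diverge.

(ii) Suppose player 1's beliefs converge. By Proposition 1, the limit is $m_2$. By (#), he eventually plays only in $S_1$. Fix $a_2^*\in S_2$. We claim that every recurrent $w$ with $|w|\leq n_1$ has

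(α) a recurrent extension $wa$ with $a\in S_1\times\{a_2^*\}$, and

(β) a recurrent extension $wa$ with $a$ revealing.

Take a successor law $\mu$ of $w$. By Proposition A2, its marginal on $A_2$ is $m_2$ and $\pi_1(\mu)\leq v$. It is supported on $S_1\times S_2$, and (α) follows. If $a\in S_1\times S_2$ is not revealing, then (a4) gives
$$\pi_1(a)=\max_{a_2'\in S_2}\pi_1(a_1,a_2')>\pi_1(a_1,m_2)=v.$$
So $\mu$ must give positive weight to a revealing profile, which proves (β).

Put $L=\sigma^{n_2}$. Starting from the empty pattern, use (α) and (β) to build a recurrent pattern
$$d_0\,b_0\,d_1\,b_1\cdots d_{L-1}\,b_{L-1}\,d_L,$$
where each $d_l\in(S_1\times\{a_2^*\})^{n_2}$ and each $b_l$ is a revealing profile. This is possible because its length $n_2+(n_2+1)L$ is at most $n_1$.

The $L+1$ patterns $d_l$ take at most $L$ values, so $d_l=d_{l'}$ for some $l<l'$. The segment $d_lb_l\cdots d_{l'}$ is recurrent, contrary to Proposition A3. ∎

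Corollary 4.1 follows by applying (i) to each path, exchanging the players when $n_2>n_1$.

*Proof of Proposition 5.* Let $e_c$ be the unit vector of the action $c$. In $G_\sigma$,
$$\pi_1(\cdot\,;e_c)=e_c-e_{c+1},\qquad\pi_2(\cdot\,;e_c)=e_{c-1}-e_c.\tag{a5}$$
Each map $C\mapsto\pi_i(\cdot\,;C)$ has the constant vectors as its kernel and the vectors with zero sum as its range. So each player has an action with positive payoff against any nonuniform mixture, and the uniform profile is the only equilibrium. It also follows that every vector equals $\pi_i(\cdot\,;\gamma)$, up to an additive constant, for some strictly positive $\gamma$.

*Step 1: Cycles.* Call a cyclic sequence $(b^l)_{l\in\mathbf Z/p\mathbf Z}$ of distinct profiles a *cycle* if there are vectors $U_i^l$, indexed in the same way, such that for $i=1,2$,
$$U_i^{l+1}=U_i^l+\pi_i(\cdot\,;b_j^l),\qquad b_i^l\text{ maximizes both }U_i^l\text{ and }U_i^{l+1}.\tag{a6}$$
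By (a5), the following are cycles.

- For each $\delta=2,\ldots,\sigma-1$, take $p=\sigma$ and $b^l=(l+\delta,l)$, with $U_1^l=-e_l$ and $U_2^l=-e_{l+\delta-1}$.

- Take $p=2\sigma$ and the order $(c,c),(c,c-1),(c-1,c-1),\ldots$. At $(c,c)$, put $U_1=e_c+e_{c+1}$ and $U_2=2e_c$. At $(c,c-1)$, put $U_1=2e_c$ and $U_2=e_{c-1}+e_c$.

These $\sigma-1$ cycles have uniform marginals. They are disjoint, because they use different values of $a_1-a_2$.

A *traversal* of a cycle goes round it repeating each profile a fixed number $q\geq1$ of times, from any starting point. Suppose it starts at $b^l$ with $q'$ of the $q$ repetitions already spent, where $0\leq q'<q$. Choose $\gamma>0$ so that, up to a constant,
$$\pi_i(\cdot\,;\gamma)=(q-q')U_i^l+q'U_i^{l+1}.$$
By (a6), the payoff vector keeps this form as observations are added. So player $i$'s action in the traversal is always a best response to $\gamma$ plus the earlier observations.

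*Step 2: The path.* Let $L=(\sigma-1)^{n_2}$. Take a de Bruijn sequence of order $n_2$ whose letters are the $\sigma-1$ cycles. This is a cyclic sequence of length $L$ in which every string of $n_2$ letters occurs exactly once, and it exists by [1]. Let its $r$th letter, for $r=0,\ldots,L-1$, be the cycle $(b_r^l)$, of period $p_r$.

Put $P_0=1$ and $P_{r+1}=P_rp_r$. Let $z_r(\tau)=\lfloor\tau/P_r\rfloor\bmod p_r$ be the $r$th digit of the integer $\tau$. Define the periodic path
$$a^{\tau L+r+1}=b_r^{z_r(\tau)},\qquad\tau=0,1,\ldots,\quad r=0,\ldots,L-1.$$
This is a mixed-radix form of Champernowne's concatenation of consecutive integers, whose exact balance properties are studied by Alvarez, Becher, Ferrari, and Yuhjtman [2]. We need the order of the successors as well as their numbers.

*Step 3: Successors.* Let $w$ occur in the path, with $n=|w|$ and $n_2\leq n<L$. We show that its successors form a traversal. Since the cycles are disjoint, the last $n_2$ profiles of $w$ determine the position $r$ of its successor.

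If $n\leq r$, then $w$ precedes position $r$ of round $\tau$ exactly when $z_{r-n}(\tau),\ldots,z_{r-1}(\tau)$ take prescribed values. Each interval $uP_r\leq\tau<(u+1)P_r$ contains $P_{r-n}$ such values of $\tau$, and on it $z_r(\tau)=u\bmod p_r$. This is a traversal with $q=P_{r-n}$.

If $n>r$, then $w$ prescribes $\tau\bmod P_r$, together with the digits of $\tau-1$ in positions $L-n+r,\ldots,L-1$. These positions exceed $r$ because $n<L$. The qualifying values of $\tau-1$ are therefore
$$\rho+lP_r+uP_{r+1},\qquad l=0,\ldots,p_r-1,$$
where $0\leq\rho<P_r$ is fixed and $u$ ranges over a set that does not depend on $l$. For these values,
$$z_r(\tau)\equiv l+\lfloor(\rho+1)/P_r\rfloor\pmod{p_r}.$$
This is a traversal with $q=1$.

Finally, for each pattern $w$ of length $n_i$ that occurs, choose $\gamma_i(w)$ as in Step 1. Give all other patterns uniform weights. Player $i$ uses the tail of length $n_i$ when $t\geq n_i$. Before that he uses $h^t$ itself, so that his belief is uniform and every action is a best response. The path is then a conditional fictitious play. Beliefs converge because every traversal has uniform limiting marginals. ∎

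*Proof of Proposition 6.* Write $0=(H,H)$, $1=(H,T)$, $2=(T,T)$, and $3=(T,H)$. Among the successors of $w$ so far, let $u_w$ be the number of $H$'s minus the number of $T$'s played by player 2. Let $v_w$ be the same difference for player 1. If $u$ belongs to the pattern used by player 1 and $v$ to the pattern used by player 2, the rules of play are as follows.

| Next profile | Allowed when | Change in $(u,v)$ |
|---|---|---|
| 0 | $u\geq0,\ v\leq0$ | $(+1,+1)$ |
| 1 | $u\geq0,\ v\geq0$ | $(-1,+1)$ |
| 2 | $u\leq0,\ v\geq0$ | $(-1,-1)$ |
| 3 | $u\leq0,\ v\leq0$ | $(+1,-1)$ |

*Step 1: The first 30 periods.* With uniform initial beliefs, let play begin
$$01122\ \ 33020\ \ 31313\ \ 20001\ \ 32102\ \ 10222.$$
The moves in periods 2, 3, 5, and 7 follow the first occurrence of a profile, so they use the empty pattern. The values of $(u,v)$ are then $(1,1)$, $(0,2)$, $(-2,2)$, and $(-2,0)$, which allow these moves.

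For the other moves in periods 2 to 30, both players use length one, with one exception: for period 18, player 1 uses the pattern $20$, for which $u_{20}=1$. The successors of $0$, $1$, $2$, and $3$ are, respectively,
$$12300122,\qquad1233300,\qquad23001122,\qquad301122.$$
Run the table along each list from $(0,0)$. Every entry after the first is allowed, except the fourth entry of the first list. That entry is period 18, where $(u_{20},v_0)=(1,-1)$ allows it.

After period 30, we have $(v_0,v_1,v_2,v_3)=(0,-1,0,0)$ and
$$(u_{bd})_{b,d=0}^{3}=\begin{pmatrix}0&0&-1&-1\\-2&-1&-1&-3\\2&2&0&1\\-1&2&0&1\end{pmatrix},$$
where $b$ indexes the rows. All sixteen patterns of length two have had a successor. From now on player 1 uses length two and player 2 uses length one.

*Step 2: Blocks.* Call a history *regular* if it ends with $22$, has $v_2=0$ and $v_0\geq0$, and satisfies
$$u_{00},u_{10},u_{30},u_{02},u_{12},u_{32},u_{11}\leq0,\qquad u_{21},u_{31},u_{33}\geq0.\tag{a7}$$
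The history $h^{30}$ is regular. Let $y=(v_0,v_1,u_{01},u_{13},v_3)$. By the first table, each block below can be appended to a regular history with $u_{20},u_{22}\geq0$, under the stated condition.

| Block | Condition | Change in $y$ |
|---|---|---|
| $X_0=0022$ | $v_0=0$ | $(0,0,0,0,0)$ |
| $X_1=0122$ | $u_{01}\leq0\leq v_1$ | $(1,-1,-1,0,0)$ |
| $X_2=01122$ | $u_{01},v_1\geq0$ | $(1,0,-1,0,0)$ |
| $X_3=1022$ | $v_0\geq1,\ v_1\leq0$ | $(-1,1,0,0,0)$ |
| $X_4=01022$ | $v_1\leq0\leq u_{01}$ | $(0,1,1,0,0)$ |
| $X_5=0131022$ | $u_{01},v_1\leq0;\ u_{13},v_3\geq0$ | $(0,0,1,-1,1)$ |
| $X_6=01322$ | $u_{01},v_1,u_{13}\leq0\leq v_3$ | $(1,-1,1,-1,-1)$ |
| $X_7=0133022$ | $u_{01},v_1,u_{13},v_3\leq0$ | $(0,-1,1,1,0)$ |

Each block preserves regularity. Indeed, $v_2$ rises to 1 with its first profile and returns to 0 with its last. The first seven patterns in (a7) are followed only by $2$, and the last three only by $0$. Note also that $X_0$ raises both $u_{20}$ and $u_{22}$ by one, while any other block lowers each by at most one.

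*Step 3: The path.* After period 30, $y=(0,-1,0,-3,0)$. Append twelve copies of $X_0$, followed by the twelve blocks
$$X_4X_2\ \ X_2X_7X_3\ \ X_2X_7X_3\ \ X_1X_3X_7X_3.$$
All conditions are met, and the result is $y=0$. Next define
$$F(Y)=YX_5\ \ YX_6X_3\ \ YX_7X_3\ \ YX_7X_3,\qquad F^+=F(X_2),\quad F^-=F(X_1X_3).$$
Start from $y=(v_0,0,0,0,0)$. Each of the four groups returns $(v_1,u_{01})$ to $(0,0)$, while $(u_{13},v_3)$ passes through $(-1,1)$, $(-2,0)$, $(-1,0)$, and $(0,0)$. Provided $u_{20}$ and $u_{22}$ stay nonnegative, the second table gives the following.

- $F^+$ is allowed for $v_0\geq0$ and raises $v_0$ by 2. It has 11 blocks and 58 periods.
- $F^-$ is allowed for $v_0\geq2$ and lowers $v_0$ by 2. It has 15 blocks.

Now repeat the following round forever. If $N$ periods have elapsed, append $26N$ copies of $X_0$, then $N$ copies of $F^+$, then $N$ copies of $F^-$. The copies of $X_0$ keep $u_{20}$ and $u_{22}$ nonnegative throughout, and the round ends with $y=0$.

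At the start of a round, $v_0=0$. After the copies of $F^+$, the time is $163N$ and $v_0=2N$. In both cases the next profile is $0$. After it, player 2's belief in $H$ is $1/2$ in the first case and at least $1/2+1/163$ in the second. So her beliefs diverge.

The overall excess of $H$ over $T$ in player 1's actions is $1+v_0+v_1+v_2+v_3$. It equals $1$ at time $N$ and $2N+1$ at time $163N$, so his overall frequency diverges. His beliefs diverge by Proposition 4. ∎

*Proof of Proposition 7.* Let $p=m_1\otimes m_2$, and let $a$ maximize $p$. By (a2), (a4), and their counterparts for the other player, there is a player $i$ for whom $a_i$ is the strict best response to $a_j$.

Fix $s\geq1$ and $k\geq2$. Consider finite histories $h^\tau$ with two properties:

(A) The largest number of occurrences of a pattern of length $s+1$ is $K$.

(B) For each pattern of length $s$, every successor from the $k$th on consists of best responses to the counts of the earlier successors.

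We claim that, uniformly over such histories,
$$R^\tau(a^{[s+1]})/K\to1\qquad\text{as }K\to\infty.\tag{a8}$$
Take any sequence of them with $K\to\infty$. Pass to a subsequence along which $R^\tau(w)/\tau\to\phi(w)$ for all $|w|\leq s+1$, with $\phi(\varnothing)=1$.

Let $|w|=s$ and $\phi(w)>0$. By (B) and Proposition A1 with $E=\{1,\ldots,k-1\}$, the limiting distribution of the successors of $w$ has marginals $m_1$ and $m_2$. Summing (a1) shows that it lies in $D(m)$, so it equals $p$ by (a3). Thus
$$\phi(wb)=\phi(w)p(b)\qquad\text{for all }b\in A.$$
This is also true when $\phi(w)=0$. Since $\phi(w)=\sum_{b}\phi(bw)$ for $|w|\leq s$, the relation extends to all shorter $w$. Hence $\phi$ is the product distribution on strings of length $s+1$, and it is largest at $a^{[s+1]}$. This proves (a8).

Choose $Q(s,k)\geq2sk$ so that $K\geq Q(s,k)$ implies $R^\tau(a^{[s+1]})\geq(1-1/s)K$ for all these histories. Thresholds as in the proposition are then strictly increasing.

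Take any path and any $s\geq3$, and put $k=k(s)$ and $K=k(s+1)$. Let $\tau$ be the first time at which a pattern of length $s+1$ has occurred $K$ times. Before $\tau$, no pattern longer than $s$ is recognized. So $h^\tau$ satisfies (A) and (B).

Consider an occurrence of $a^{[s+1]}$ whose index is between $k$ and $R^\tau(a^{[s+1]})-1$. It ends at some $t<\tau$, and $a^{[s]}$ is used at both $t-1$ and $t$. Player $i$ chose $a_i$ on the first occasion and then observed $a_j$, so he chooses $a_i$ again. Consequently, at least
$$(1-1/s)K-k\geq(1-2/s)K$$
of the first $K-1$ occurrences of $a^{[s+1]}$ are followed by $a_i$.

The same count for larger values of $s$ shows that arbitrarily long runs of $a$ occur, so $a^{[s+1]}$ has a $K$th occurrence. At that time it is recognized, and no longer tail is, because the thresholds are strictly increasing. Player $j$'s belief then gives $a_i$ probability at least $1-2/s$. These times tend to infinity with $s$, so $a_i$ is an accumulation point of player $j$'s beliefs. ∎
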